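# On the duality gaps of even factors in general digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

T. Király and M. Makai proved that the odd-set linear program for even factors and its dual have integer optimal solutions for hardly symmetric pairs of a digraph and an integer weight function. We measure how much is lost without this hypothesis. For unit weights, the integrality gap over all digraphs is exactly $5/4$. For each odd $g\ge3$, it is exactly $(g+2)/(g+1)$ over the digraphs whose odd dicycles shorter than $g$ are symmetric. For arbitrary integer weights, the worst ratio between the best integer dual solution and the best even factor is exactly $4/3$. It is exactly $(g+1)/g$ over the digraphs with no odd dicycle shorter than $g$. For all digraphs, the proofs give polynomial algorithms with guarantee $4/5$ for unit weights and $3/4$ for integer weights.

## 1 Introduction

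A *factor* of a digraph $G=(V,A)$ is an edge set in which all in-degrees and out-degrees are at most one. Its components are directed paths and directed cycles, called *dipaths* and *dicycles*. A factor with no odd dicycle is an *even factor*, a notion due to Cunningham and Geelen [2]. Our digraphs have neither loops nor parallel edges, but they may have dicycles of length two.

Finding a largest even factor is NP-hard (Wang, see [2]). Related hardness results for cycle covers appear in [4, 7]. The positive theory therefore assumes some symmetry. An edge $uv$ is *symmetric* if $vu\in A$, and a dicycle is symmetric if all its edges are. A digraph is *hardly symmetric* if all its odd dicycles are symmetric. For a weight function $c$, the pair $(G,c)$ is hardly symmetric if, in addition, every odd dicycle has the same weight as its reverse.

Under these assumptions, Pap and Szegő [11] proved an unweighted min-max formula, and Király and Makai [5] proved a weighted one. Combinatorial algorithms were given by Pap [10] and Takazawa [15]; see [16] for a wider framework. Kobayashi and Takazawa [6] showed that hard symmetry is also the condition under which the degree sequences of even factors form a jump system.

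Write $\delta^{in}(S)$, $\delta^{out}(S)$ and $i(S)$ for the edges that enter $S$, leave $S$, and have both ends in $S$. The linear program of [5] maximizes $cx$ over the polytope $\mathrm{EF}(G)$ of nonnegative vectors $x\in\mathbb R^A$ satisfying

$$x(\delta^{in}(v))\le1,\qquad x(\delta^{out}(v))\le1\qquad (v\in V),\tag{1}$$

$$x(i(S))\le|S|-1\qquad (S\subseteq V,\ |S|\text{ odd}).\tag{2}$$

A *dual solution* consists of nonnegative numbers $\lambda^{in}_v,\lambda^{out}_v,z_S$ such that

$$\lambda^{out}_u+\lambda^{in}_v+\sum_{S\ni u,v}z_S\ge c(uv)\qquad(uv\in A).$$

Its *value* is $\sum_v(\lambda_v^{in}+\lambda_v^{out})+\sum_S(|S|-1)z_S$.

Let $\nu(G,c)$ be the maximum weight of an even factor, $\nu^*(G,c)$ the optimum of the linear program, and $\tau(G,c)$ the minimum value of an integer dual solution. We omit $c$ when $c\equiv1$. Always $\nu\le\nu^*\le\tau$. The theorem of Király and Makai [5, Theorem 1.1] gives

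$$\nu(G,c)=\nu^*(G,c)=\tau(G,c)\quad\text{if $(G,c)$ is hardly symmetric and $c$ is integral.}\tag{3}$$

We ask how close to (3) one can come in other digraphs. Breaking the odd dicycles of a maximum weight factor shows that $\tau\le\frac32\nu$. We know of no better earlier bound for general digraphs, even on $\nu^*$ and for unit weights. Pap and Szegő [12] give an exact formula for arbitrary digraphs, but for a problem in which some odd dicycles are permitted. Algorithms for the maximum asymmetric travelling salesman problem [8, 9] compare their output with the best tour, whose weight can be as small as $\nu/2$.

For an odd integer $g\ge3$, call $G$ *$g$-symmetric* if all its odd dicycles of length less than $g$ are symmetric. Every digraph is $3$-symmetric, and the hardly symmetric digraphs are those that are $g$-symmetric for all $g$. Our main results are the following two theorems.

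**Theorem 1.1.** *Let $g\ge3$ be odd. Every $g$-symmetric digraph $G$ satisfies*

$$\nu^*(G)\le\frac{g+2}{g+1}\,\nu(G).$$

*Equality holds for a digraph on $g+3$ vertices with no odd dicycle shorter than $g$. In an arbitrary digraph, an even factor with at least $\frac45\nu^*(G)$ edges can be found in polynomial time.*

**Theorem 1.2.** *Let $g\ge3$ be odd, let $G$ have no odd dicycle shorter than $g$, and let $c\in\mathbb Z^A$. One can find in polynomial time an even factor $F$ and an integer dual solution of value at most*

$$\frac{g+1}{g}\,c(F),$$

*in which the sets $S$ with $z_S>0$ are the vertex sets of pairwise disjoint dicycles. The constant is best possible, even for $c\equiv1$ and digraphs with only one dicycle.*

For $g=3$ neither theorem restricts the digraph. We do not determine the supremum of $\nu^*(G,c)/\nu(G,c)$ over all weighted digraphs. The two theorems place it between $5/4$ and $4/3$.

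Both proofs borrow from work on the travelling salesman problem. Patching the cycles of a cover along an auxiliary matching goes back to Papadimitriou and Yannakakis [13]; see also [1]. The auxiliary program in Section 7 is a relative of the half-edge relaxations of Paluch, Elbassioni and van Zuylen [9]. Averaging such a relaxation with a maximum cover, and the rule by which we avoid new dicycles when doing so, appear in Paluch [8]. The additional task here is to compare the outcome with the linear program and its integer dual, with no loss in the constant.

## 2 Preliminaries

Give each vertex $v$ two *ports*, $v^{out}$ and $v^{in}$, and let the edge $uv$ join $u^{out}$ to $v^{in}$. Factors are then the matchings of a bipartite graph. A port is *free* in a factor $M$ if no edge of $M$ uses it.

We use two operations on a factor. Suppose an edge $f$ joins a port of a dicycle $C$ to a free port. To *open $C$ by $f$*, add $f$ and delete the edge of $C$ that shares a port with it. This preserves the size, destroys $C$, and creates no dicycle.

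Suppose instead that $f$ joins two different dicycles. To *merge* them, add $f$ and delete the two edges that share a port with it. The two dicycles become one dipath, and the size drops by one.

The following standard results can be found in [14].

* **Egerváry's theorem.** Let $M$ be a maximum weight matching of a bipartite graph with integer weights $c$. There is a nonnegative integer function $y$ on the vertices with $y(u)+y(v)\ge c(uv)$ for all edges, with equality on $M$, and with $y=0$ at the vertices missed by $M$.
* **Two laminar families.** The incidence matrix of the union of two laminar families is totally unimodular.
* **The Gallai–Edmonds theorem.** Every graph $\Gamma$ has a vertex set $\mathcal H$ with the following properties. The even components of $\Gamma-\mathcal H$ have perfect matchings, and the odd ones are factor-critical. The matching number of $\Gamma$ is $|\mathcal H|+\sum_K\lfloor|K|/2\rfloor$, where $K$ runs over all components of $\Gamma-\mathcal H$.
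* **The matching polytope.** A nonnegative vector on the edges of a multigraph is a convex combination of matchings if its sum is at most $1$ at each vertex and at most $j$ inside each set of $2j+1$ vertices.
* **The edge cover polytope.** A vector on the edges of a multigraph with entries in $[0,1]$ is a convex combination of edge covers if, for every vertex set $U$, its sum over the edges meeting $U$ is at least $\lceil|U|/2\rceil$.

The last statement remains true if some edges have only one end. To see this, attach those edges to a new vertex $r$, and join $r$ to a second new vertex by an edge of value $1$.

From now on $g\ge3$ is odd. A factor is *admissible* if it has no odd dicycle shorter than $g$. Our first lemma follows from (3) by a standard subdivision of edges.

**Lemma 2.1.** *If $G$ is $g$-symmetric and $x\in\mathrm{EF}(G)$, then $G$ has an admissible factor with at least $x(A)$ edges.*

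The second lemma will choose the edges to delete from such a factor. We write $t^+=\max\{t,0\}$.

**Lemma 2.2.** *Let $\mathcal H$ and $\mathcal U$ be disjoint sets, and let $(T_e:e\in E)$ be a finite family of subsets of $\mathcal H\cup\mathcal U$ with $|T_e|\le3$ and $|T_e\cap\mathcal H|\le1$. Suppose that each element of $\mathcal H$ lies in at most $g$ of the sets, and each element of $\mathcal U$ in at most two. Then there is $Q\subseteq E$ such that $T_e\ne\emptyset$ for all $e\in Q$ and*

$$g\Big(\Big|\bigcup_{e\in Q}T_e\Big|-|Q|\Big)\ge\sum_{e\in E}(|T_e|-1)^+.$$

## 3 Two extremal digraphs

A factor violates (2) at $S$ only if $S$ is the vertex set of a union of its dicycles. We use this to verify both examples.

**Proposition 3.1.** *There is a digraph on $g+3$ vertices with no odd dicycle shorter than $g$ for which $\nu=g+1$ and $\nu^*=g+2$.*

*Proof.* Let $P$ be a dipath on $g-2$ vertices from $a$ to $a'$, so that $a=a'$ when $g=3$. Add vertices $b,u,v,s,t$, and let $G$ be the union of the factors

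$$M_1=P+\{a'b,\ bu,\ ua,\ sv,\ vt\},\qquad M_2=P+\{a'v,\ vb,\ ba,\ su,\ ut\}.$$

The digraph has four dicycles, of lengths $g-1$, $g$, $g$ and $g+1$. Each $M_j$ has $g+2$ edges and exactly one dicycle $C_j$, whose length is $g$.

In the cyclic sequence

$$sv,\ a'v,\ a'b,\ vb,\ vt,\ ut,\ ua,\ ba,\ bu,\ su,$$

consecutive edges share a port. Hence $M_1$ and $M_2$ are the only factors with at least $g+2$ edges, and $\nu=g+1$.

Let $x$ be the average of their incidence vectors. We need to check (2) only at $V(C_1)$ and $V(C_2)$. Each of these sets spans $g$ edges of one factor and $g-2$ edges of the other. Thus $x\in\mathrm{EF}(G)$ and $\nu^*\ge g+2$. Since $t$ is a sink, (1) gives equality. □

**Proposition 3.2.** *There is a digraph with exactly one dicycle, of length $g$, for which $\nu=g$ and $\tau=g+1$.*

*Proof.* Take a dicycle $C$ of length $g$ through a vertex $v$. Add vertices $s,t$ and edges $sv,vt,st$. A factor with $g+1$ edges enters every vertex other than $s$. It therefore contains the edge of $C$ leaving $v$, hence also $st$, and hence all of $C$. It follows that $\nu=g$.

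Form a second factor from $C$ by replacing its two edges at $v$ with $sv$ and $vt$. The average of this factor and $C+st$ lies in $\mathrm{EF}(G)$ and has value $g+\frac12$. So $\tau\ge g+1$. Equality is attained by putting $\lambda^{in}=1$ on $V-s$. □

These examples prove the sharpness assertions of the two theorems. They also show that no fixed $g$ makes $g$-symmetry sufficient for primal or dual integrality.

Section 4 applies Theorem 1.2 to the formula of Pap and Szegő. The lemmas are proved in Section 5, and the upper bounds in Sections 6 and 7.

## 4 Unweighted min-max inequality

For $X\subseteq V$, let $N^{out}(X)$ be the set of heads of the edges leaving $X$. Let $\mathrm{odd}(G[X])$ count the *odd source components* of $G[X]$, that is, its strong components of odd order that no edge of $G[X]$ enters. Put

$$\psi(G)=\min_{X\subseteq V}\big(|V|+|N^{out}(X)|-\mathrm{odd}(G[X])\big).$$

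Pap and Szegő [11] proved that $\nu(G)=\psi(G)$ for hardly symmetric $G$.

**Corollary 4.1.** *If $G$ has no odd dicycle shorter than $g$, then $\nu(G)\le\psi(G)\le\frac{g+1}{g}\nu(G)$, and the constant is best possible. In particular, $\psi(G)\le\frac43\nu(G)$ for every digraph.*

*Proof.* Given $X$, put $\lambda^{out}=1$ on $V-X$ and $z=1$ on the odd source components of $G[X]$. Put $\lambda^{in}=1$ on $N^{out}(X)$ and on the remaining vertices of $X$. This is a dual solution of value $|V|+|N^{out}(X)|-\mathrm{odd}(G[X])$. So $\nu\le\tau\le\psi$, and sharpness follows from Proposition 3.2.

For the upper bound we follow [5, Section 5]. Take the dual solution of Theorem 1.2 and truncate its entries at $1$. Suppose a set $S$ with $z_S=1$ contains a vertex with $\lambda^{in}=1$. Then reset $z_S=0$ and put $\lambda^{in}=1$ throughout $S$. Do the same for $\lambda^{out}$. These changes preserve feasibility and do not increase the value.

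Let $X=\{v:\lambda_v^{out}=0\}$. By feasibility, $\lambda^{in}=1$ on $N^{out}(X)$. Each remaining set $S$ is an odd source component of $G[X]$. So is each vertex outside these sets with $\lambda^{in}=\lambda^{out}=0$. Hence $|V|+|N^{out}(X)|-\mathrm{odd}(G[X])$ is at most the dual value. □

## 5 Proofs of the lemmas

*Proof of Lemma 2.1.* Let $r$ be the number of non-symmetric edges. Replace each such edge $e=uv$ by three edges $ut_e,\ s_et_e,\ s_ev$, where $s_e$ and $t_e$ are new vertices. Give them the values $x(e),\ 1-x(e),\ x(e)$. The new vertices are sources or sinks, so every dicycle of the resulting digraph $G'$ is symmetric.

The new vector satisfies (1). For a set containing a source or a sink, (2) follows from (1). For any other set, (2) is inherited from $G$. By (3), $G'$ has an even factor $F'$ with at least $x(A)+r$ edges.

Keep the original edges that lie in $F'$, and add $e$ whenever both $ut_e$ and $s_ev$ lie in $F'$. In all other cases $F'$ has at most one of the three edges replacing $e$. We therefore obtain a factor of $G$ with at least $x(A)$ edges. Each of its odd dicycles contains a non-symmetric edge, and so has length at least $g$. □

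*Proof of Lemma 2.2.* We use induction on the number of sets of size three. If $|T_f|=3$, remove the elements of $T_f$ from all sets. The right-hand side drops by at most

$$2+(g-1)+1+1\le2g.$$

Adding $f$ to a solution for the reduced family raises the left-hand side by $2g$, as required.

If no set has size three, regard the sets of size two as the edges of a multigraph. It suffices to find a matching containing at least a $1/g$ fraction of the edges. We show that the constant vector $1/g$ lies in the matching polytope.

The degree constraints hold by assumption. Consider a set of $2j+1\ge3$ vertices, of which $u$ belong to $\mathcal U$. If $u\le1$, it spans at most $2\le gj$ edges. If $u\ge2$, the number of edges it spans is at most

$$\tfrac12\big(g(2j+1)-(g-2)u\big)\le gj+\tfrac12,$$

and hence at most $gj$. □

## 6 Proof of Theorem 1.1

Fix $x\in\mathrm{EF}(G)$. Choose an admissible factor $M$ of maximum size. Subject to this, let it have as few odd dicycles as possible, and then as many dicycles of length two as possible. By Lemma 2.1, $|M|\ge x(A)$. It is therefore enough to prove

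$$(g+2)\,\nu(G)\ge(g-1)|M|+2x(A).\tag{4}$$

An *improvement* is an admissible factor that is larger than $M$, or has the same size and fewer odd dicycles. No improvement exists. Unless stated otherwise, free ports refer to $M$.

**Claim 6.1.**

*(a) No edge joins a free port to a port of an odd dicycle of $M$.*

*(b) No edge, together with an initial or terminal segment of a dipath of $M$, forms an odd dicycle shorter than $g$.*

*(c) No edge joins two free ports.*

*Proof.* In (a), opening the dicycle would give an improvement.

In (b), such a dicycle would be symmetric. Suppose the segment is initial, and let its first three vertices be $s,r,r'$. Replacing $rr'$ by $rs$ creates a dicycle of length two and changes neither the size nor the odd dicycles. This contradicts the choice of $M$. Terminal segments are treated in the same way.

In (c), adding the edge would give an improvement, by (b). □

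Let $\Gamma$ be the graph whose vertices are the odd dicycles of $M$, two being adjacent if an edge of $G$ joins them. Take the set $\mathcal H$ from the Gallai–Edmonds theorem, and call its members *hubs*. The letter $K$ will denote a component of $\Gamma-\mathcal H$. We write $|K|$ for its number of dicycles and $V(K)$ for the union of their vertex sets. Put

$$\ell=\sum_K\lceil|K|/2\rceil.$$

Merge dicycles along a maximum matching of $\Gamma$, and delete one edge from each unmatched odd dicycle. This loses exactly $\ell$ edges, so

$$|M|-\nu(G)\le\ell.\tag{5}$$

We will construct a second even factor and combine its bound with (5).

Let $M'$ consist of the edges of $M$ that lie on dipaths, even dicycles and hubs. Define the *demand* of $K$ by

$$d(K)=\big((g+2)\lceil|K|/2\rceil-|V(K)|\big)^+.$$

Then

$$(g+2)\ell\le|M|-|M'|+\sum_Kd(K).\tag{6}$$

Every odd dicycle of $M$ has length $g$ or at least $g+2$. Hence the demand is positive in only two cases. It is $2$ if $K$ is a single dicycle of length $g$, and it is $1$ if $g=3$ and $K$ consists of three triangles. Call these components *units*, and let $\mathcal U$ be the set of units.

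A *link of a unit $K$* is an edge entering or leaving $V(K)$. A *link of a free port* is an edge using that port. By Claim 6.1 and the definition of $\Gamma$, the other port of any link belongs to an edge of $M'$. We call that edge the *target* of the link.

Suppose a unit consists of a single dicycle $C$, and let $e=pq\in M'$. Let $G_{C,e}$ be the digraph formed by $i(V(C))$ and the links of $C$ with target $e$. A *passage* for $(C,e)$ is an even factor of $G_{C,e}$ with $g+1$ edges. It uses $p^{out}$, $q^{in}$ and all ports of $C$. It therefore consists of even dicycles and one $p$–$q$ dipath with an odd number of inner vertices.

**Claim 6.2.** *There is a set $L$ of links such that*

*(i) no two links of $L$ use the same port of an edge of $M'$;*

*(ii) $L$ has at most one link of each free port and at most $d(K)$ links of each unit $K$;*

*(iii) if $L$ has two links of a unit $C$ with the same target $e$, then $(C,e)$ has a passage;*

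*and moreover*

$$|L|\ge\sum_Kd(K)-2\big(|M|-x(A)\big).\tag{7}$$

*Proof.* Conditions (i)–(iii) are integer upper bounds on the members of two laminar families, one for (i) and one for (ii) and (iii). By total unimodularity, it suffices to give a fractional solution of the required size.

For a unit $K$, put $\sigma_K=|V(K)|-x(i(V(K)))$. Since $|V(K)|$ is odd, $\sigma_K\ge1$. Define $y=x$ on the links of free ports, and

$$y=\frac{d(K)}{2\sigma_K}\,x\quad\text{on the links of }K.$$

Then $y\le x$, which gives (i) and the bounds at free ports.

Let $\varepsilon_K$ be the total slack of (1) at the ports of $V(K)$. The links of $K$ have total $x$-value $2\sigma_K-\varepsilon_K$. Their total $y$-value therefore lies between $d(K)-\varepsilon_K$ and $d(K)$. This proves (ii).

For (iii), suppose that $(C,e)$ has no passage. The digraph $G_{C,e}$ is $g$-symmetric, because its dicycles lie in $G[V(C)]$. Any factor of it with more than $g$ edges has exactly $g+1$ edges, of which $g-1$ lie inside $V(C)$. If such a factor were admissible, it would be a passage. By Lemma 2.1, the total $x$-value of $G_{C,e}$ is thus at most $g$. So the links of $C$ with target $e$ have $x$-value at most $\sigma_C$, and $y$-value at most $1$.

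Finally, let $\varphi$ be the total $x$-value of the links of free ports. The total slack of (1) at the ports used by $M$ is $2|M|-2x(A)+\varphi$. Hence the total of $y$ is at least

$$\varphi+\sum_{K\in\mathcal U}\big(d(K)-\varepsilon_K\big)\ge\sum_Kd(K)-2|M|+2x(A).\qquad\square$$

Call the links in $L$ *selected*. An edge of $M'$ is *critical* if it is the target of two selected links that do not belong to two different units. It has

* *type 1* if both links belong to the same unit;
* *type 2* if one belongs to a unit and the other to a free port;
* *type 3* if both belong to free ports.

In types 1 and 2 we speak of *the unit of* the critical edge. The next claim assigns to each critical edge a further edge of $M'$.

**Claim 6.3.** *The critical edges $e$ can be given pairwise distinct* substitutes *$e'\in M'$ with the following properties.*

*(a) If $e$ has type 1 or 3, then $e$ lies on an even dicycle of $M$, and $e'$ is the next edge of that dicycle.*

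*(b) If $e$ has type 2, then the selected link of its free port forms a dicycle with an initial or terminal segment $B_e$ of a dipath of $M$. This segment contains $e'$ and no critical edge.*

*(c) In types 1 and 2, $e'$ is not the target of a selected link of a free port or of the unit of $e$. In type 3, $e'$ is not the target of any selected link.*

*Proof.* Let $e=pq$.

*Type 1.* Let $C$ be the unit of $e$. Replace $C+e$ by a passage, and call this operation the *exchange at $e$*. It preserves the size and destroys $C$. If $e$ lay on a dipath or an odd dicycle, the result would be an improvement. So $e$ lies on an even dicycle, which the exchange turns into an odd dicycle $C^*$. The next edge $e'$ lies on $C^*$.

If $e'$ were the target of a link of a free port, opening $C^*$ would give an improvement. Both selected links of $C$ have target $e$, so (c) holds.

*Type 2.* After reversing all edges if necessary, the two links are $uq$ and $ps$, where $u$ lies on a dicycle $C$ of the unit and $s^{in}$ is free. Here the *exchange at $e$* replaces $e$ by $ps$ and then opens $C$ by $uq$. Again the size is preserved and $C$ is destroyed. Since the result is not an improvement, $ps$ lies on a new odd dicycle $C^*$. Then $B_e=C^*-ps$ is an initial segment of a dipath of $M$. It has at least two edges and is followed by $e$.

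The only selected link of $s^{in}$ has target $e$, and all other free ports stay free after the exchange. If a selected link of a free port had its target in $B_e$, we could therefore open $C^*$ and obtain an improvement. So there is no such link. The unit has at most one selected link besides $uq$. Choose $e'\in B_e$ different from the target of that link.

*Type 3.* Let the links be $rq$ and $ps$. The factor $M-e+rq+ps$ is larger than $M$, so it has a new odd dicycle $C^*$ shorter than $g$. By Claim 6.1(b), $C^*$ contains both new edges, and so it is the only new dicycle. It also contains a $q$–$p$ dipath of $M$. Thus $e$ lies on a dicycle of $M$, which is even by Claim 6.1(a), and the next edge $e'$ lies on $C^*$.

Suppose that a selected link has target $e'$. If it belongs to a free port, that port is neither $r^{out}$ nor $s^{in}$. Opening $C^*$ then gives an admissible factor of size $|M|+1$. If it belongs to a unit, merge $C^*$ with a dicycle of that unit. This gives an admissible factor of size $|M|$ with fewer odd dicycles. Both outcomes are impossible.

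No segment $B_e$ contains a critical edge. Indeed, edges of type 1 lie on dicycles, and those of types 2 and 3 are targets of selected links of free ports.

It remains to check distinctness. The substitutes in types 1 and 3 are successors of distinct edges on dicycles. Suppose that two edges $e,f$ of type 2 lie on the same dipath. They use different free ports, so we may assume that $B_e$ is initial and $B_f$ is terminal. Since $f\notin B_e$, the edge $f$ comes after $e$. Hence $B_e\cap B_f=\emptyset$. □

Mark $g$ edges on each hub. Call an edge of $M'$ *reserved* if it is the target of a selected link of a free port, or the substitute of an edge of type 3. By Claim 6.3, there are exactly as many reserved edges as selected links of free ports. No reserved edge and no substitute lies on a hub.

For $e\in M'$ we define a set $T_e\subseteq\mathcal H\cup\mathcal U$. It lists hubs and units that can be dealt with by deleting $e$. If $e$ is reserved, put $T_e=\emptyset$. Otherwise let $T_e$ consist of

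* the units that have a selected link with target $e$;
* the unit of $f$, if $e$ is the substitute of an edge $f$ of type 1 or 2;
* the hub containing $e$, if $e$ is marked.

Each $T_e$ has at most three elements, and each hub lies in exactly $g$ of these sets. By Claim 6.3, each unit lies in exactly as many sets as it has selected links. Consequently

$$\sum_{e\in M'}(|T_e|-1)^+\ge g|\mathcal H|+|L|-|M'|.$$

Take $Q\subseteq M'$ from Lemma 2.2, and put $W=\bigcup_{e\in Q}T_e$. Then

$$g(|W|-|Q|)\ge g|\mathcal H|+|L|-|M'|.\tag{8}$$

**Claim 6.4.** $|M|-\nu(G)\le\ell+|\mathcal H|+|Q|-|W|$.

*Proof.* Delete $Q$ from $M$. This destroys every hub in $W$.

Next consider each unit $K\in W$. If $K$ has a selected link with target in $Q$, use one such link to open a dicycle of $K$. Otherwise $K$ is the unit of a critical edge $e$ whose substitute lies in $Q$, while $e\notin Q$. In that case perform the exchange at one such $e$. By Claim 6.2(i) and (ii), these operations use disjoint sets of ports. Each preserves the size and destroys one dicycle of its unit.

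The remaining dicycles of such a unit can be merged in pairs, since the unit is factor-critical. In every other component $K$, merge along a maximum matching of $K$, and delete an edge of the unmatched dicycle if there is one. Finally, delete an edge from each hub that is still intact. The total loss is at most $|Q|+\ell+|\mathcal H|-|W|$, and no odd dicycle of $M$ survives.

We check that no odd dicycle has been created. An edge used for opening or merging lies on a dipath, because no other new edge touches the dicycles to which it was applied. The dicycles inside a passage are even. This leaves the dipath of a passage in a type 1 exchange, and the link of the free port in a type 2 exchange.

Suppose that a dicycle contains one of these, and let $e$ be the corresponding critical edge. The substitute $e'$ has been deleted. So the dicycle must contain a new edge at a port of $e'$ in type 1, or at a port of an edge of $B_e$ in type 2. Apart from the opening links, new edges use ports of $M'$ only at critical edges outside $Q$. But $e'\in Q$, and $B_e$ has no critical edge. The dicycle therefore contains an opening link, which we have already excluded. □

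Add twice (5) to $g$ times the inequality of Claim 6.4. Applying (8), (6) and (7) in turn gives

$$\begin{aligned}(g+2)\big(|M|-\nu(G)\big)&\le(g+2)\ell+|M'|-|L|\\&\le|M|+\sum_Kd(K)-|L|\\&\le3|M|-2x(A).\end{aligned}$$

This is (4).

For the algorithm, take $g=3$, so that every factor is admissible. Start with any maximum factor $M$. Claim 6.1(b) is then vacuous, and type 3 does not occur. Whenever an assertion of Claim 6.1 or 6.3 fails, its proof supplies a maximum factor with fewer odd dicycles, and we restart with that factor. This happens at most $|V|/3$ times.

A largest set $L$ satisfying (i)–(iii) is found by solving a totally unimodular program, without knowing $x$. The proof of Lemma 2.2 finds $Q$ by greedy steps and one matching computation. We return the larger of the two even factors constructed. Together with Proposition 3.1, this proves the theorem. □

## 7 Proof of Theorem 1.2

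Edges of nonpositive weight impose no condition on a dual solution, so we delete them. Let $M$ be a maximum weight factor. Egerváry's theorem gives a function $y$ on the ports, which is an integer dual solution with $z=0$ and value $c(M)$.

We construct a second integer dual solution, of some value $\theta$, and an even factor $F$ with

$$(g+1)\,c(F)\ge(g-1)\,c(M)+\theta.\tag{9}$$

The better of the two dual solutions then has value at most $\frac{g+1}{g}c(F)$.

Call an odd dicycle of $M$ *short* if its length is $g$, and *long* otherwise. For a short dicycle $C$, let $F_C$ be a heaviest factor of $G[V(C)]$ with exactly $g-1$ edges. It is an even factor, by the hypothesis on $G$. Put $m_C=c(C)-c(F_C)$. This number is nonnegative by the choice of $M$.

**Claim 7.1.** *The dicycle $C$ is a maximum weight factor of $G[V(C)]$ for the edge weights $c(e)-m_C$.*

*Proof.* In the bipartite graph on the ports of $V(C)$, the factor $C$ is a perfect matching. Its symmetric difference with another factor consists of alternating cycles and of alternating paths with one extra edge of $C$. Switching $C$ along a cycle preserves its size and cannot increase $c$. Switching along a path leaves $g-1$ edges, so it decreases $c$ by at least $m_C$. Neither kind of component increases the modified weight. □

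On the ports of each short dicycle, replace $y$ by the function that Egerváry's theorem gives for Claim 7.1. The new $y$ is nonnegative, integral and zero at free ports. It satisfies

$$y(u^{out})+y(v^{in})+m_C\ge c(uv)\quad\text{if $u,v\in V(C)$ and $C$ is short},\tag{10}$$

$$y(u^{out})+y(v^{in})\ge c(uv)\quad\text{if neither $u$ nor $v$ lies on a short dicycle}.\tag{11}$$

Both hold with equality on $M$. Hence the sum of $y$ over all ports is

$$Y=c(M)-g\sum_Cm_C.\tag{12}$$

Sums involving $m_C$ always run over the short dicycles.

The edges not covered by (10) or (11) are those that enter or leave a short dicycle. Let $A'$ be the set of these edges, and put $w(uv)=c(uv)-y(u^{out})-y(v^{in})$ for $uv\in A'$. Consider the following program in nonnegative variables $\xi\in\mathbb R^{A'}$ and $s_C$:

$$\begin{aligned}\omega=\max\ \ &w\xi-\sum_Cm_Cs_C\\ \text{subject to}\ \ &\xi(\delta^{out}(v))\le1,\quad\xi(\delta^{in}(v))\le1&&(v\in V),\\&\xi(\delta^{out}(V(C)))\le1+s_C,\quad\xi(\delta^{in}(V(C)))\le1+s_C&&(C\text{ short}).\end{aligned}\tag{13}$$

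This program is feasible and bounded. After the columns of the variables $s_C$ are negated, its out-rows describe one laminar family and its in-rows another. Thus both (13) and its dual have integer optimal solutions.

**Claim 7.2.** *The pair $(G,c)$ has an integer dual solution of value*

$$\theta=c(M)-\sum_Cm_C+\omega,$$

*in which $z$ is supported on the vertex sets of short dicycles.*

*Proof.* An integer optimal dual solution of (13) consists of nonnegative numbers $\mu$ on the ports and $\pi_C^{out},\pi_C^{in}$ on the short dicycles. Their total is $\omega$. Write $\pi_v^{out}=\pi_C^{out}$ and $\pi_v^{in}=\pi_C^{in}$ for $v\in V(C)$, and let both be zero at other vertices. The dual constraints are

$$\mu(u^{out})+\pi_u^{out}+\mu(v^{in})+\pi_v^{in}\ge w(uv)\quad(uv\in A'),\qquad\pi_C^{out}+\pi_C^{in}\le m_C.$$

Define

$$\begin{aligned}\lambda_v^{out}&=y(v^{out})+\mu(v^{out})+\pi_v^{out},\\ \lambda_v^{in}&=y(v^{in})+\mu(v^{in})+\pi_v^{in},\\ z_{V(C)}&=m_C-\pi_C^{out}-\pi_C^{in}.\end{aligned}$$

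This solution is feasible on $A'$ by the dual constraints, and on the other edges by (10) and (11). Its value is $Y+(g-1)\sum_Cm_C+\omega$, which equals $\theta$ by (12). □

Now take an integer optimal solution of (13). Its vector $\xi$ is the incidence vector of a factor $J\subseteq A'$, and we may assume that $s_C\le g-1$. Put $k=g+1$. If $d_C$ edges of $J$ enter or leave the short dicycle $C$, then

$$d_C\le2s_C+2\qquad\text{and}\qquad d_C\le g+1+s_C=k+s_C.$$

We define a collection of *moves*. Each move *meets* one or two odd dicycles of $M$ and has a *gain*.

* Each edge $a\in J$ is a move. It inserts $a$ and deletes the edges of $M$ that share a port with $a$. It meets the odd dicycles containing an end of $a$. Its gain is $c(a)$ minus the weight of the deleted edges.
* A long dicycle has one *spare move* for each of its edges $e$ that shares no port with $J$. This move deletes $e$ and has gain $-c(e)$.
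* A short dicycle $C$ has $k+s_C-d_C$ identical spare moves. Each replaces $C$ by $F_C$ and has gain $-m_C$.

A spare move meets only its own dicycle.

**Claim 7.3.** *The gains of all moves sum to at least $\theta-2c(M)$.*

*Proof.* Expand the weights of deleted edges using equality in (10) and (11). The gain of $a\in J$ is then $w(a)$ minus a charge for each edge $e\in M$ that shares a port with $a$. The charge is the $y$-value of the other port of $e$, plus $m_C$ if $e$ lies on a short dicycle $C$. A spare move of a long dicycle is charged the $y$-values of both ports of its edge.

Since $J$ is a factor, the $y$-value of each port is charged at most once. Each $m_C$ is charged exactly $k+s_C$ times, counting the spare moves of $C$. By (12), the total gain is at least

$$w(J)-Y-\sum_C(k+s_C)m_C=\omega-c(M)-\sum_Cm_C=\theta-2c(M).\qquad\square$$

Every edge of $J$ joins two different components of $(V,M)$. Call a set of moves *acyclic* if its edges from $J$ form no dicycle after these components are contracted.

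**Claim 7.4.** *There is a random set $R$ of moves that is always acyclic, always meets every odd dicycle of $M$, and contains each move with probability $1/k$.*

*Proof.* Regard the moves as edges, possibly with one end, of a multigraph on the odd dicycles. A short dicycle has degree $k+s_C$. Its degree plus its number of spare moves is

$$2(k+s_C)-d_C\ge2k-2\ge k+1.$$

The degree of a long dicycle is at least its length, and hence at least $k+1$.

Let $h(U)$ count the moves that meet a set $U$ of odd dicycles. If $|U|=1$ or $U$ has no short member, no move meets $U$ twice, so $h(U)\ge k|U|$. Otherwise

$$2h(U)\ge(2k-2)+(k+1)(|U|-1)=k(|U|+1)+|U|-3.$$

In all cases $h(U)\ge k\lceil|U|/2\rceil$. The constant vector $1/k$ therefore lies in the edge cover polytope. This gives a random set $R$ with all the required properties except acyclicity.

As long as $R$ contains a dicycle of the contracted digraph, remove one edge of that dicycle. Both of its ends are still met by other edges of the dicycle, so $R$ remains an edge cover. Now $R$ is acyclic, but some edges of $J$ may have probability less than $1/k$.

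We restore these probabilities one edge at a time. Suppose that $a\in J$ leaves a short dicycle $C$; the case in which it enters one is symmetric. At most $g$ edges of $J$ enter $C$, and each has probability at most $1/k$. Thus, with probability at least $1-g/k=1/k$, none of them lies in $R$. On this event, adding $a$ creates no dicycle in the contracted digraph. Add $a$ on just enough of the event to bring its probability back to $1/k$. □

Given $R$, perform all its moves from $J$ and all its spare moves on long dicycles. If a short dicycle $C$ is not met by $R\cap J$, then $R$ contains a spare move of $C$, and we replace $C$ by $F_C$. Let $F$ be the resulting factor.

Every odd dicycle of $M$ has been destroyed. By acyclicity, no dicycle of $F$ uses an edge of $J$. The factors $F_C$ are even, so $F$ is an even factor.

Summing the gains of the moves in $R$ can only overestimate the losses, because $c\ge0$ and $m_C\ge0$. By Claims 7.3 and 7.4,

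$$\mathbb E\,c(F)\ge c(M)+\frac{\theta-2c(M)}{g+1}.$$

Hence some outcome satisfies (9).

All matchings and linear programs above can be computed in polynomial time. Since one can optimize over edge covers in polynomial time, one can also write the vector $1/k$ as a convex combination of polynomially many edge covers in polynomial time [3]. Restoring the probability of one edge requires splitting at most one outcome into two. We can therefore list all outcomes and return the heaviest $F$. Together with Proposition 3.2, this proves the theorem. □
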